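\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\T}{{\sf T}}
\newcommand{\Df}{D\hspace{-1pt}f}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Sn}{\mathbb{S}^{n-1}}
\newcommand{\dt}{\mathrm{d}t}
\newcommand{\ddt}{\frac{\mathrm{d}}{\dt}}
\newcommand{\eps}{\varepsilon}

\title{A direct proof that convex bounds on maximal Lyapunov exponents are sharp on compact forward-invariant sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Oeri and Goluskin showed that the maximal Lyapunov exponent of a $\cC^2$ vector field on a compact forward-invariant set equals the infimum of a convex minimization over auxiliary functions. They also showed that sum-of-squares relaxations converge to this exponent when the vector field is polynomial and the set has an Archimedean semialgebraic specification. We give a short proof of both results. Nearly optimal auxiliary functions are written down explicitly by integrating the reciprocal of a tangent vector's length, and they are verified with one differentiation and one use of compactness. The proof needs no invariant measures, ergodic theorem, or minimax theorem, and it does not first show that tangent vectors obey a uniform growth estimate. The same construction extends the first result to $\cC^1$ vector fields. For completeness we include a short proof of Putinar's Positivstellensatz, which is needed in the polynomial case.
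\end{abstract}

\section{Introduction}
\label{sec: intro}

Lyapunov exponents (LEs) measure how quickly small perturbations of a trajectory grow, and the largest LE found in a region of state space measures the strongest instability there. Oeri and Goluskin~\cite{Oeri2023} bound this largest exponent from above by convex optimization, with no need to compute trajectories. Their main theoretical result is that the bounds can be made arbitrarily sharp on compact forward-invariant sets. The present work gives a simpler proof of that result.

Let $f\in\cC^1(\R^n,\R^n)$, and let a state $x(t)$ and a tangent vector $y(t)$ solve
\begin{equation}
\label{eq: ODE}
\ddt x=f(x),\qquad \ddt y=\Df(x)\,y,\qquad x(0)=x_0,\quad y(0)=y_0\neq0,
\end{equation}
where $\Df$ is the Jacobian of $f$. The second equation is linear, so $y(t)$ never vanishes. For a set $\Omega$ of initial states whose trajectories are bounded forward in time, the LEs and the maximal LE are
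\begin{equation}
\label{eq: LE}
\mu(x_0,y_0)=\limsup_{t\to\infty}\frac1t\log|y(t)|,
\qquad
\mu^*_\Omega=\sup_{(x_0,y_0)\in\Omega\times\Sn}\mu(x_0,y_0).
\end{equation}
In the method of~\cite{Oeri2023}, each auxiliary function $V$ of the state and the tangent direction gives an upper bound on the maximal LE. Proposition~1 there states that these bounds have infimum $\mu^*_\cB$ when $f\in\cC^2$ and $\cB$ is compact and forward invariant. Proposition~2 states the same for a sum-of-squares (SOS) relaxation when, in addition, $f$ is polynomial and $\cB$ has an Archimedean specification. Both are restated and proved below with the same numbering.

The difficulty is that $\mu^*_\cB$ describes each trajectory only in its own infinite-time limit, whereas $V$ must control growth at all points and all instants. In~\cite{Oeri2023}, and in the extension of that method to sums of LEs~\cite[proposition 2.6]{Parker2025}, this gap is crossed by a duality theorem of Tobasco, Goluskin, and Doering~\cite{Tobasco2018}. The proof of that theorem passes to invariant measures, finds an ergodic maximizer among their extreme points, applies Birkhoff's theorem, expresses invariance as a divergence condition, and applies Sion's minimax theorem. The SOS statement then follows as in~\cite[theorem 1]{Lakshmi2020}, from polynomial approximation and Putinar's Positivstellensatz~\cite{Putinar1993}.

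Two more direct constructions are known. One is the averaging argument of Conze and Guivarc'h~\cite{Conze1993}, reproduced for maps in~\cite[section 1]{Bochi2018}, which replaces an observable by its finite-time average. The other uses the classical Lyapunov norms
\begin{equation}
\label{eq: Lyapunov norm}
\left(\int_0^T\big|e^{-\lambda t}y(t)\big|^p\,\dt\right)^{1/p},\qquad p\ge1,
\end{equation}
for which a general treatment is given by Anikushin~\cite[theorem 2.2]{Anikushin2023}. Both constructions need one time $T$ at which $|y(T)|$ is controlled for every initial condition. To reach $\mu^*_\cB$, they must therefore be preceded by the theorem that the supremum and limit in \eqref{eq: LE} can be exchanged:
\begin{equation}
\label{eq: uniform}
\mu^*_\cB=\lim_{T\to\infty}\ \max_{\cB\times\Sn}\ \frac1T\log|y(T)|.
\end{equation}
This is proved either by ergodic theory~\cite{Jenkinson2006} or, as in Fenichel's uniformity lemma~\cite{Fenichel1971}, by finding uniformly bounded stopping times, cutting each trajectory at these times, and combining the estimates for the pieces.

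Our proof removes this stage by taking $p=-1$ in \eqref{eq: Lyapunov norm}. The resulting expression need not be a norm, but nothing requires $V$ to come from a norm. With a negative exponent, the term containing $|y(T)|$ has a favorable sign and can be dropped. What remains is to make the integral large. The integral increases with $T$ and diverges at every point, so compactness makes it large everywhere at once. The differentiation that we carry out is the usual one for \eqref{eq: Lyapunov norm}, as in~\cite[equation (2.22)]{Anikushin2023}. Our contribution is the use of a negative exponent to bypass \eqref{eq: uniform}, which we have not seen elsewhere. A related idea appears in Garsia's proof of the maximal ergodic theorem~\cite{Garsia1965}, which uses a running maximum of ergodic sums; our $V$ is a smoothed running minimum.

Section~\ref{sec: sharp} proves the two propositions and then weakens the $\cC^2$ assumption in the first one to $\cC^1$. Section~\ref{sec: example} illustrates the construction, and section~\ref{sec: con} concludes. The appendix proves Putinar's theorem, so the only results taken for granted are basic ODE theory and the theorems of Weierstrass, Hahn--Banach, and Tychonoff. The last two are used only in the appendix.

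\section{Sharpness of bounds on maximal LEs}
\label{sec: sharp}

Section~\ref{sec: aux} constructs nearly optimal auxiliary functions, and section~\ref{sec: SOS} deduces convergence of the SOS relaxations. Together with the appendix, this is the whole proof of the sharpness results of~\cite{Oeri2023}. Section~\ref{sec: C1} is an extension. Sets of states are assumed throughout to be nonempty.

\subsection{Bounds from auxiliary functions}
\label{sec: aux}

Along a solution of \eqref{eq: ODE}, the direction $z=y/|y|$ and the length $|y|$ obey $\ddt z=\ell(x,z)$ and $\ddt\log|y|=\Phi(x,z)$, where
\[
\Phi(x,z)=z^\T\Df(x)z,\qquad \ell(x,z)=\Df(x)z-\Phi(x,z)z.
\]
As in~\cite{Oeri2023}, let $\cC^1(\cB\times\Sn)$ consist of restrictions of functions in $\cC^1(\R^{2n})$. When $\cB$ is compact, any function that is $\cC^1$ near $\cB\times\Sn$ qualifies because it can be multiplied by a cutoff. For an auxiliary function $V$ in this class, define
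\begin{equation}
\label{eq: Phi V}
\Phi_V=\Phi+f\cdot\nabla_xV+\ell\cdot\nabla_zV.
\end{equation}
The chain rule gives
\begin{equation}
\label{eq: chain}
\ddt\Big[\log|y(t)|+V(x(t),z(t))\Big]=\Phi_V(x(t),z(t)),
\end{equation}
so $\Phi_V$ is the instantaneous growth rate of the rescaled length $e^V|y|$. Both parts of the following proposition come from this identity.

\begin{prop}
\label{prop: duality}
Let $f\in\cC^1(\R^n,\R^n)$ and $\cB\subset\R^n$.
\begin{enumerate}
\item If every trajectory starting in $\cB_0\subset\R^n$ is bounded forward in time and lies in $\cB$ at all sufficiently large times, then
\begin{equation}
\label{eq: weak}
\mu^*_{\cB_0}\le\inf_{V\in\cC^1(\cB\times\Sn)}\ \sup_{\cB\times\Sn}\Phi_V.
\end{equation}
\item If $f\in\cC^2(\R^n,\R^n)$ and $\cB$ is compact and forward invariant, then
\begin{equation}
\label{eq: strong}
\mu^*_{\cB}=\inf_{V\in\cC^1(\cB\times\Sn)}\ \sup_{\cB\times\Sn}\Phi_V.
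\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
For the first part, integrate \eqref{eq: chain} from a time after which the trajectory stays in $\cB$, divide by $t$, and let $t\to\infty$. Since $V$ is bounded along the trajectory, $\mu(x_0,y_0)\le\sup_{\cB\times\Sn}\Phi_V$.

For the second part, write $K=\cB\times\Sn$, and note that $|\mu^*_\cB|\le\max_K|\Phi|<\infty$. Given $\eps>0$, let $\lambda=\mu^*_\cB+\eps$ and define
\begin{equation}
\label{eq: W}
W_T(x_0,y_0)=\int_0^T\frac{e^{\lambda t}}{|y(t)|}\,\dt.
\end{equation}
At each point of $K$ the integrand is positive, and it tends to infinity because $\lambda>\mu(x_0,y_0)$. The relatively open subsets $\{W_T>1/\eps\}$ of $K$ therefore increase with $T$ and cover $K$. By compactness we can fix $T$ such that $W_T>1/\eps$ on all of $K$.

Let $V=-\log W_T$. This function is $\cC^1$ near $K$ since the system \eqref{eq: ODE} has a $\cC^1$ right-hand side, and hence a $\cC^1$ flow. Take a solution starting in $K$. If \eqref{eq: ODE} is restarted from $(x(s),z(s))$ with $s\ge0$, then the tangent vector at time $t$ is $y(s+t)/|y(s)|$. Thus
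\[
\log|y(s)|+V(x(s),z(s))=\lambda s-\log\int_s^{s+T}\frac{e^{\lambda t}}{|y(t)|}\,\dt.
\]
Differentiating at $s=0$, and using \eqref{eq: chain} and $|y_0|=1$, gives
\begin{equation}
\label{eq: key}
\Phi_V=\lambda+\frac{1-e^{\lambda T}/|y(T)|}{W_T}<\lambda+\frac1{W_T}\qquad\text{on }K.
\end{equation}
The right-hand side is less than $\mu^*_\cB+2\eps$. Since $\eps$ is arbitrary, this and the first part give \eqref{eq: strong}.
\end{proof}

\begin{remark}
\label{rem: uniform}
The exchange of limits \eqref{eq: uniform}, which the earlier direct constructions take as input, is now a consequence. Integrating \eqref{eq: chain} with the above $V$ gives $\log|y(t)|\le(\mu^*_\cB+2\eps)t+2\max_K|V|$ for all $t\ge0$ and all initial conditions in $K$. This is the nontrivial inequality in \eqref{eq: uniform}.
\end{remark}

\begin{remark}
The construction respects symmetries automatically. If an orthogonal matrix $\Lambda$ satisfies $f(\Lambda x)=\Lambda f(x)$ and $\Lambda\cB=\cB$, then $(x,y)\mapsto(\Lambda x,\pm\Lambda y)$ maps solutions of \eqref{eq: ODE} to solutions and preserves $|y|$. Hence $V(\Lambda x,\pm\Lambda z)=V(x,z)$ on $K$.
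\end{remark}

\subsection{Convergence of SOS relaxations}
\label{sec: SOS}

Suppose now that $f$ is polynomial and that
\begin{equation}
\label{eq: semialgebraic}
\cB=\{x\in\R^n:~g_1(x)\ge0,\ldots,g_I(x)\ge0,~h_1(x)=\cdots=h_J(x)=0\}
\end{equation}
for polynomials $g_i$ and $h_j$, where either list may be empty. Adding the equation $h_0(z)=1-|z|^2=0$ specifies $\cB\times\Sn$. Let $\Sigma_{2n}$ denote the SOS polynomials in $(x,z)$, and let
\begin{equation}
\label{eq: Q}
\cQ=\Big\{\sigma_0+\sum_{i=1}^I\sigma_ig_i+\sum_{j=0}^J\rho_jh_j~:~\sigma_i\in\Sigma_{2n},~\rho_j\in\R[x,z]\Big\}.
\end{equation}
Every member of $\cQ$ is nonnegative on $\cB\times\Sn$. The SOS relaxation of~\cite{Oeri2023} takes $V$ to be polynomial and replaces the inequality $\Phi_V\le B$ by the condition $B-\Phi_V\in\cQ$.

The specification \eqref{eq: semialgebraic} is \emph{Archimedean} if, for some constant $R$, the polynomial $R-|x|^2$ has a representation as in \eqref{eq: Q} that involves only polynomials in $x$. (This is the form assumed in~\cite[theorem 1]{Lakshmi2020}; see~\cite{Marshall2008} for equivalent forms.) Adding $h_0$ to such a representation shows that $R+1-|x|^2-|z|^2\in\cQ$. Proposition~\ref{prop: Putinar} in the appendix then gives
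\begin{equation}
\label{eq: Putinar}
\max_{\cB\times\Sn}p=\inf\{B\in\R:~B-p\in\cQ\}\qquad\text{for every }p\in\R[x,z].
\end{equation}
The remaining deduction is the one used in~\cite{Lakshmi2020}.

\begin{prop}
\label{prop: SOS}
Let $f$ be polynomial, and let $\cB$ and $\cQ$ be as in \eqref{eq: semialgebraic} and \eqref{eq: Q}.
\begin{enumerate}
\item If $\cB_0$ is as in the first part of proposition~\ref{prop: duality}, then
\[
\mu^*_{\cB_0}\le\inf\{B\in\R:~B-\Phi_V\in\cQ\text{ for some }V\in\R[x,z]\}.
\]
\item If $\cB$ is compact and forward invariant, and its specification is Archimedean, then
\begin{equation}
\label{eq: strong SOS}
\mu^*_{\cB}=\inf\{B\in\R:~B-\Phi_V\in\cQ\text{ for some }V\in\R[x,z]\}.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
The first part follows from \eqref{eq: weak} because $B-\Phi_V\in\cQ$ implies $\Phi_V\le B$ on $\cB\times\Sn$. For the second part, the $\cC^1$ form of the Weierstrass theorem states that any function in $\cC^1(\R^{2n})$ can be approximated by polynomials, together with its gradient, uniformly on a given compact set. Since $f$ and $\ell$ are bounded on $\cB\times\Sn$, the infimum in \eqref{eq: strong} is unchanged if $V$ is required to be polynomial. For such $V$ the function $\Phi_V$ is polynomial too, and \eqref{eq: Putinar} with $p=\Phi_V$ turns \eqref{eq: strong} into \eqref{eq: strong SOS}.
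\end{proof}

Each feasible $B$ in \eqref{eq: strong SOS} is certified by finitely many polynomials. Under the assumptions of the second part, the SOS programs in which $V,\sigma_i,\rho_j$ have degree at most $d$ therefore have infima that decrease to $\mu^*_\cB$ as $d\to\infty$.

\subsection{Vector fields with one derivative}
\label{sec: C1}

Oeri and Goluskin suggest that their $\cC^2$ assumption might be unnecessary, and the same assumption is made in~\cite[proposition 2.6]{Parker2025}. We used it only to differentiate $W_T$ with respect to $x_0$. It can be removed by smoothing $\Df$ in the tangent equation while leaving $f$, and thus the invariance of $\cB$, unchanged.

\begin{prop}
\label{prop: C1}
The equality \eqref{eq: strong} holds whenever $f\in\cC^1(\R^n,\R^n)$ and $\cB$ is compact and forward invariant.
\end{prop}

\begin{proof}
Choose $\eps$, $\lambda$, and $T$ as in the proof of proposition~\ref{prop: duality}, which requires only that $W_T$ be continuous. Let $c=1+\max_\cB\|\Df\|$. Given $0<\delta\le1$, choose a polynomial matrix $A(x)$ with $\|A-\Df\|\le\delta$ on $\cB$. Write $Y_A(t)$ for the solution of $\ddt Y=A(x(t))Y$ that starts at the identity, and define $W_T^A$ by \eqref{eq: W} with $y(t)=Y_A(t)y_0$. For $(x_0,y_0)\in K$ and $0\le t\le T$, Gr\"onwall's inequality gives
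\[
e^{-cT}\le|Y_A(t)y_0|\le\|Y_A(t)\|\le e^{cT},\qquad \|Y_A(t)-Y_{\Df}(t)\|\le\delta Te^{cT}.
\]
Hence $W^A_T\to W_T$ uniformly on $K$ as $\delta\to0$, so $W_T^A>1/\eps$ on $K$ for small $\delta$. The same estimates show that the $y_0$-gradient of $1/|Y_Ay_0|$ has norm at most $\|Y_A\|/|Y_Ay_0|^2\le e^{2cT}/|Y_Ay_0|$. Thus $V=-\log W_T^A$ satisfies $|\nabla_zV|\le e^{2cT}$ on $K$.

The vector field $(f(x),A(x)y)$ is $\cC^1$, so $V$ is $\cC^1$ near $K$. The derivation of \eqref{eq: key} applies with $A$ in place of $\Df$, and it bounds the corresponding version of \eqref{eq: Phi V} by $\lambda+\eps$. Restoring $\Df$ changes each of $\Phi$ and $\ell$ by at most $\delta$ in norm, so
\[
\Phi_V\le\mu^*_\cB+2\eps+\delta\big(1+e^{2cT}\big)\qquad\text{on }K.
\]
Let $\delta\to0$ and then $\eps\to0$, and combine with \eqref{eq: weak}.
\end{proof}

\section{An example}
\label{sec: example}

Consider the shear $f(x_1,x_2)=(x_2,0)$ with $\cB=\{0\}$. The tangent vector starting at $z\in\mathbb S^1$ is $y(t)=(z_1+tz_2,z_2)$, so $\mu^*_\cB=0$. The choice $V=0$ gives only the bound $\max\Phi=\max z_1z_2=1/2$. No auxiliary function gives the exact value, since $\Phi_V\le0$ and \eqref{eq: chain} would force every $y(t)$ to be bounded. The infimum in \eqref{eq: strong} can therefore be approached only by a family of functions.

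Formula \eqref{eq: key} is valid for every real $\lambda$, and here $\lambda=0$ suffices. Because $|y(t)|\le1+t$, we have $W_T\ge\log(1+T)$, and so
\[
V(x,z)=-\log\int_0^T\frac{\dt}{\sqrt{(z_1+tz_2)^2+z_2^2}}
\qquad\text{satisfies}\qquad
\Phi_V<\frac1{\log(1+T)}
\]
on $\cB\times\mathbb S^1$. These bounds converge to $\mu^*_\cB$ as $T\to\infty$.

\section{Conclusions}
\label{sec: con}

On a compact forward-invariant set, the sharpness of auxiliary function bounds on the maximal LE follows from the formula \eqref{eq: key} and the monotonicity of $W_T$ in $T$. The argument applies directly to $\cC^2$ vector fields, and to $\cC^1$ vector fields after the Jacobian is smoothed. For polynomial vector fields and Archimedean specifications, convergence of the SOS bounds follows with no further input from dynamics.

The construction is a proof of existence and does not replace the computations of~\cite{Oeri2023}, since evaluating \eqref{eq: W} requires the flow. It also gives no convergence rate in the polynomial degree. Obtaining one in this way would require estimates of $T$ and of the derivatives of $W_T$, along with a quantitative version of \eqref{eq: Putinar}.

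\appendix

\section*{Appendix}

Proposition~\ref{prop: Putinar} is Putinar's theorem~\cite{Putinar1993} in the form used in \eqref{eq: Putinar}. The proof follows the strategy of Burgdorf, Scheiderer, and Schweighofer~\cite{Burgdorf2012}, which is to show that an extremal positive functional is evaluation at a point. Where they use the Krein--Milman theorem and polynomial approximations of a square root, we take a first variation, as one does for a Rayleigh quotient. The variation reweights a functional by a square, an operation that is also familiar from the rounding of SOS relaxations~\cite{Barak2017}. The first two paragraphs of the proof are standard~\cite{Marshall2008,Burgdorf2012}.

\begin{prop}
\label{prop: Putinar}
Let $K\subset\R^m$ be a nonempty set specified by finitely many polynomial conditions $g_i(w)\ge0$ and $h_j(w)=0$. Let $\cQ$ be the set of polynomials $\sigma_0+\sum_i\sigma_ig_i+\sum_j\rho_jh_j$ in which every $\sigma_i$ is SOS and every $\rho_j\in\R[w]$. If $R-|w|^2\in\cQ$ for some constant $R$, then for each $p\in\R[w]$ the number
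\[
s(p)=\inf\{B\in\R:~B-p\in\cQ\}
\]
is equal to $\max_Kp$.
\end{prop}

\begin{proof}
The set $\cQ$ contains all squares and is closed under addition and under multiplication by squares. Its members are nonnegative on $K$, so $K$ is compact and $s(p)\ge\max_Kp$. For each polynomial $q$ there is $N\ge0$ with $N-q^2\in\cQ$. Indeed, this holds for constants and coordinates, and it passes to sums and products because
\begin{align*}
2N+2N'-(q+r)^2&=2(N-q^2)+2(N'-r^2)+(q-r)^2,\\
NN'-(qr)^2&=N'(N-q^2)+q^2(N'-r^2).
\end{align*}
It follows that $N+1-2q=(N-q^2)+(1-q)^2\in\cQ$. Thus $s$ is finite on $\R[w]$, and it is sublinear since $\cQ$ is a convex cone.

Let $\cS$ be the set of linear functionals $L$ on $\R[w]$ with $L(1)=1$ and $L\ge0$ on $\cQ$. Each of these satisfies $L\le s$. Conversely, a linear $L\le s$ belongs to $\cS$ because $s(\pm1)=\pm1$ and $s(-q)\le0$ for $q\in\cQ$. The Hahn--Banach theorem therefore gives $\max_{L\in\cS}L(p)=s(p)$. Moreover, $\cS$ is compact under pointwise convergence, being a closed subset of $\prod_{q}[-s(-q),s(q)]$.

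Set $p_0=p$ and $p_k=w_k$ for $1\le k\le m$. Starting from $\cS_0=\cS$, let $\cS_{k+1}$ be the nonempty compact set of functionals that maximize $L(p_k)$ over $\cS_k$. Fix $L\in\cS_{m+1}$, so that $L(p)=s(p)$. We show by induction on $k=0,\ldots,m$ that
\begin{equation}
\label{eq: mult}
L(ap_k)=L(a)L(p_k)\qquad\text{for all }a\in\R[w].
\end{equation}
Given $a$, the functional
\[
L_t(q)=\frac{L\big((1+ta)^2q\big)}{L\big((1+ta)^2\big)}
\]
belongs to $\cS$ for all real $t$ near zero. The induction hypothesis gives $L_t(p_j)=L(p_j)$ for all $j<k$, so $L_t\in\cS_k$. Hence $L_t(p_k)$ is largest at $t=0$, and its derivative there must vanish. This derivative is $2L(ap_k)-2L(a)L(p_k)$, which proves \eqref{eq: mult}.

Let $\xi=(L(w_1),\ldots,L(w_m))$. By \eqref{eq: mult}, $L(q)=q(\xi)$ for every monomial $q$, and so for every polynomial. Since $g_i$ and $\pm h_j$ belong to $\cQ$, the point $\xi$ lies in $K$. Thus $s(p)=p(\xi)\le\max_Kp$.
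\end{proof}

\end{document}
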